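\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{minorisation}{Minorisation Condition}
\newtheorem{growth}{Growth Condition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\tO}{\widetilde{\mathcal O}}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\title{A Posteriori Convergence Bounds and Certified Termination\\ for High-Dimensional MCMC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Termination criteria for Markov Chain Monte Carlo (MCMC) are usually justified either asymptotically or through convergence rates known in advance. We show that for log-concave targets a single scalar trace, the squared distance of the chain from a fixed point, certifies convergence in total variation. This holds from every starting point and for every sampler whose transitions from nearby states overlap, including Metropolis and Gibbs samplers on smooth targets. No drift function, spectral gap or strong convexity is required. We obtain a stopping rule with finite-sample guarantees and determine the price of certification up to logarithmic factors. For well-scaled problems in dimension $N$, the minimum simulation effort is of order $\sqrt N$ for log-concave targets, and of order $N$ for targets that are log-concave after an unknown bi-Lipschitz reparametrisation. For heavy-tailed densities $V^{-(N+\nu)}$ with $V$ convex, certification is possible for every $\nu>0$ and impossible for $\nu=0$.
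\end{abstract}

\section{Introduction}

Markov Chain Monte Carlo methods are the standard tool for computing with high-dimensional distributions in Bayesian statistics and machine learning. Given a target $\pi$ on $E\subseteq\R^N$ and features $f:E\to\R^d$, one simulates a Markov chain $(X_t)$ whose kernel $P$ leaves $\pi$ invariant, and estimates $\pi(f)$ by an ergodic average. The user has to decide when the chain has reached stationarity and when the simulation may be terminated.

The sequential stopping rules of \cite{GW,JHCN,VFJ} are valid in the limit of vanishing tolerance. At a fixed tolerance they rely on a minimum simulation threshold to prevent premature termination. Pengel, Yang and Zhou \cite{PYZ} asked how this threshold must grow with the dimension. They gave a sufficient threshold that is polynomial in $d$, and in which $N$ enters through the constants of a drift and minorisation condition. To use it, one must already have a bound on the convergence rate of the sampler. This paper addresses the question that remains: can a valid threshold be computed from the output, and how must it then grow with $N$?

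Much of the literature suggests that it cannot. Popular diagnostics can certify chains that have not converged \cite{CC,Brown}, and trace plots are regarded as unsuitable for high-dimensional problems \cite{GF}. Without structural information, stationarity cannot be detected on an infinite state space \cite{AGT}, and diagnosing convergence is computationally hard on a finite one \cite{BBM}. The general procedures of \cite{AGT,Aldous,LW,Hsu} have to explore a finite state space, so that their cost is exponential in the dimension. Coupling from the past \cite{PW} needs special structure such as monotonicity. Lagged couplings \cite{BJV} give a bound in the form of an expectation, which cannot be estimated with a guarantee unless the tails of the meeting time are known.

We show that convexity of the target suffices, with no quantitative bound on its spread. Suppose that $\pi$ is log-concave and that the transitions from any two states within distance $\delta$ overlap by at least $\alpha$. These constants are local, and can usually be read off from the step size. Our main result states that for every starting point $x$, a reference point $z$, and every band $[R^2-w,R^2]$ with $R\ge\delta$,
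\begin{equation}\label{eq:intro}
\Big\|\frac1n\sum_{t=1}^nP^t(x,\cdot)-\pi\Big\|\le\frac1n\sum_{t=1}^n\P_x\big(|X_t-z|^2\notin[R^2-w,R^2]\big)+\frac{300}{\alpha}\sqrt{\frac{\Lambda_n}{n}\Big(\frac{w}{\delta^2}+\frac R\delta\Big)},
\end{equation}
where $\Lambda_n$ is an explicit logarithmic factor. The right-hand side involves neither a convergence rate nor an integral with respect to $\pi$. If the trace of $|X_t-z|^2$ stays in a band for long enough, then the whole $N$-dimensional law has converged.

We turn \eqref{eq:intro} into a stopping rule for a single run. The rule returns an almost stationary state and a confidence bound for the spectral gap, and hence a fixed-width procedure whose threshold does not depend on $d$. We extend the bound to non-convex and to heavy-tailed targets, and we prove matching lower bounds. Table \ref{tab} summarises the results. The lower bounds show that $N$ necessarily enters the threshold, even if there is only one bounded feature and the output consists of independent draws from the target. We are not aware of an earlier rule for Metropolis or Gibbs samplers that has such guarantees at polynomial cost.

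\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}
\hline
\textbf{class of targets}&\textbf{sufficient}&\textbf{necessary}\\\hline
log-concave&$\tO(\sqrt N)$&$\Omega(\sqrt N)$\\\hline
bi-Lipschitz images of log-concave&$\tO(N)$&$\Omega(N)$\\\hline
$V^{-(N+\nu)}$, $V$ convex, $\nu>0$&polynomial in $N$&$\Omega(\sqrt N)$\\\hline
$V^{-N}$, $V$ convex&none&$\infty$\\\hline
\end{tabular}
\caption{Simulation time, on independent standard Gaussian output, of rules that are valid over the given class ($\alpha=1/2$, $\delta=1$).}\label{tab}
\end{table}

The closest earlier result is the inequality of Bobkov \cite{Bobkov}, which bounds the Poincar\'e constant of a log-concave measure by a multiple of $\Var_\pi(|X|^2)^{1/2}$; see \cite{Bizeul} for related log-Sobolev bounds. From there we take the idea of applying localisation \cite{LS,KLS,Klartag} to the squared distance. Bobkov's bound concerns $\pi$ itself, so estimating it from a chain that may not have converged would be circular. The point of \eqref{eq:intro} is that only the chain has to concentrate in the band, whose probability under $\pi$ might a priori be arbitrarily small. We also use the conductance method \cite{LS}, the faster expansion of small sets \cite{KLM}, and the approximate stationarity of time averages, compare \cite{BCESZ}. The principle that a chain keeps spreading until it relaxes is known for transitive graphs \cite{LP} and non-negatively curved chains \cite{MS}.

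Section \ref{s2} introduces the conditions on the sampler. Section \ref{s3} states the a posteriori bounds, and Section \ref{s4} gives the stopping rules and the lower bounds. All proofs are in Section \ref{s5}.

\medskip\noindent\textbf{Notation:} We write $|\cdot|$ for the Euclidean and Frobenius norms, $\|\mu-\mu'\|=\sup_S|\mu(S)-\mu'(S)|$, and $B(y,r)=\{x\in E:|x-y|\le r\}$. The norm of $P$ on the mean-zero functions in $L^2(\pi)$ is $\|P\|_0$, and $\gamma$ is the standard Gaussian measure. The notation $\tO(u)$ hides a fixed power of $\log(2uk_0)$ and a factor depending only on the constants $\alpha$, $D$ and $\epsilon$; these and $k_0$ are introduced below.

\section{Preliminaries on MCMC}\label{s2}

Let $P$ be a Markov kernel on $E$ with $\pi P=\pi$. It need not be reversible. We assume that $\|P^t(x,\cdot)-\pi\|\to0$ for every $x$, at no specified rate; this is only used to show that our rules terminate. Fix a reference point $z\in E$ and put $\xi(x)=|x-z|^2$. We use a pairwise minorisation, also known as close coupling \cite{ALPW}, and we do not pair it with a drift condition.

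\begin{minorisation}\label{min}
There are $\alpha\in(0,1]$ and $\delta>0$ such that $\|P(x,\cdot)-P(y,\cdot)\|\le1-\alpha$ for all $x,y\in E$ with $|x-y|\le\delta$.
\end{minorisation}

To allow arbitrary starting points we need a crude bound on the steepness of the density.

\begin{growth}\label{gro}
There is $k_0\ge1$ such that $\pi(B(z,R))\le\exp(k_0R^2/\delta^2)\,\pi(B(y,\delta))$ for all $R\ge\delta$ and $y\in B(z,R)$.
\end{growth}

Neither condition limits the spread of $\pi$ or the mixing time of $P$. Except in the heavy-tailed case, $k_0$ enters only through
\[
\Lambda_n=\log(2nk_0/\alpha).
\]

Suppose for example that $\pi\propto e^{-U}$ on $\R^N$ and that $\nabla U$ is $L$-Lipschitz. Comparing volumes and bounding the oscillation of $U$ on $B(z,2R)$ gives Growth Condition \ref{gro} with $k_0=N+4\delta|\nabla U(z)|+4L\delta^2$. Minorisation Condition \ref{min} holds in the following cases.
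\begin{enumerate}
\item \emph{Random walk Metropolis} with proposal $\mathcal N(x,I/(LN))$: one can take $\alpha=1/5$ and $\delta=(16LN)^{-1/2}$. Following \cite{ALPW}, the proposals $y$ with $\langle\nabla U(x),y-x\rangle\le0$ already give an acceptance probability of at least $e^{-1/2}/2>0.3$. Of two states, the one with lower density accepts any proposal more readily, and the proposal laws differ by at most $0.1$.
\item \emph{The two-block Gibbs sampler}, if $U$ is convex: one can take $\alpha=1/2$ and $\delta=L^{-1/2}$. Indeed, the marginals are log-concave, so the conditional laws form a family with Fisher information at most $L$.
\item \emph{The proximal sampler} \cite{LST}, which first adds $\mathcal N(0,hI)$ noise to the state: one can take $\alpha=1/2$ and $\delta=\sqrt h$.
\end{enumerate}
The condition passes from $P$ to $PP'$ for every $\pi$-invariant kernel $P'$. Hence for such targets any sampler satisfies it after one Metropolis step is added to each iteration.

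\section{A posteriori bounds for MCMC samplers}\label{s3}

We consider the following conditions on the shape of the target. All three are invariant under translations and dilations.

\begin{assumption}\label{ass}
One of the following holds.
\begin{enumerate}
\item The set $E$ is open and convex, and $\pi$ has a positive log-concave density on $E$.
\item There is a bijection $\Psi$ from $E$ onto an open convex subset of $\R^N$, with $|x-y|\le|\Psi(x)-\Psi(y)|\le D|x-y|$, such that the image of $\pi$ under $\Psi$ satisfies the first condition. Only $D$ has to be known.
\item The set $E$ is open and convex, and $\pi$ has density $V^{-(N+\nu)}$ with $V:E\to(0,\infty)$ convex and $\nu>0$.
\end{enumerate}
\end{assumption}

The second class contains curved targets, such as the images of log-concave laws under $(x_1,x_2)\mapsto(x_1,x_2+g(x_1))$ with $g$ Lipschitz. The third is Borell's class of convex measures \cite{Borell}. It contains the multivariate Student distributions, for which random walk samplers are not geometrically ergodic.

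For $w\ge0$ and $R\ge\delta$, a \emph{$(w,R)$-shell} is a set $A=\{y\in E:\xi(y)\in I\}$, where $I\subseteq(-\infty,R^2]$ is a closed interval of length at most $w$. Define
\begin{equation}\label{eq:Delta}
\Delta_n(w,R)=\begin{cases}
\displaystyle\frac{300}{\alpha}\sqrt{\frac{\Lambda_n}{n}\Big(\frac{w}{\delta^2}+\frac{R}{\delta}\Big)}&\text{under Assumption \ref{ass}.1},\\[12pt]
\displaystyle\frac{300}{\alpha}\sqrt{\frac{\Lambda_n}{n}\Big(\frac{D^2R^2}{\delta^2}+\frac{DR}{\delta}\Big)}&\text{under Assumption \ref{ass}.2},\\[12pt]
\displaystyle50\Big[\frac{1}{\alpha^2n}\Big(1+\frac w{\delta^2}\Big)\Big(\frac{k_0R^2}{\delta^2}+\Lambda_n\Big)\Big]^{\nu/(2\nu+2)}&\text{under Assumption \ref{ass}.3}.
\end{cases}
\end{equation}

\begin{theorem}\label{main}
Assume Minorisation Condition \ref{min}, Growth Condition \ref{gro} and Assumption \ref{ass}. Let $\mu$ be any probability measure on $E$ with $\|\mu P-\mu\|\le1/n$. Then, for every $(w,R)$-shell $A$,
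\[
\|\mu-\pi\|\le\mu(A^c)+\Delta_n(w,R).
\]
\end{theorem}

The kernel $Q_n=n^{-1}\sum_{t=1}^nP^t$ satisfies $Q_nP-Q_n=(P^{n+1}-P)/n$. Thus the theorem applies to $\mu=Q_n(x,\cdot)$ for every $x$, which gives \eqref{eq:intro}.

\begin{remark}
A random walk with steps of size $\delta$, started at $z$ in a very long interval, stays in a shell with $w\asymp n\delta^2$ without converging. Hence the term $w/\delta^2$ is needed. The gain in high dimension is that $w$ is typically much smaller than $R^2$. For $\pi=\gamma$ and $z=0$ we have $w\asymp\sqrt N$ and $R^2\asymp N$. A reparametrisation destroys this gain, and Theorem \ref{lower} shows that the loss is unavoidable.
\end{remark}

\section{High-dimensional MCMC Output Analysis}\label{s4}

\subsection{Detection of Stationarity}

Fix an error probability $\epsilon\in(0,1)$. We call a move from $x$ to $y$ \emph{short at scale $n$} if $h=|\xi(y)-\xi(x)|$ satisfies
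\[
\Delta_n\Big(2h,\ \delta\vee\sqrt{\xi(x)+h}\Big)\le\epsilon/2,
\]
and \emph{long} otherwise. Put $K_j=\lceil4j^2/\epsilon\rceil$ and $t_j=\sum_{1\le i<j}2^iK_i$. The rule inspects one run of the chain in stages $j=1,2,\dots$, using auxiliary draws that are independent of each other and of the chain.
\begin{enumerate}
\item Draw $g_1,\dots,g_{K_j}$ uniformly from $\{1,\dots,2^j\}$ and $I_j$ uniformly from $\{1,\dots,K_j\}$. Let $Y_i=X_{t_j+g_1+\dots+g_i}$ for $0\le i\le K_j$.
\item If the moves from $Y_{i-1}$ to $Y_i$ are short at scale $2^j$ for all $1\le i<I_j$, then stop at time $T=t_j+g_1+\dots+g_{I_j}$ and set $J=j$. Otherwise go to stage $j+1$.
\end{enumerate}
Thus $T$ is a randomised stopping time that depends on the output only through $\xi(X_t)$. Let $t_{\rm mix}(x)=\min\{t:\|P^t(x,\cdot)-\pi\|\le\epsilon\}$.

\begin{theorem}\label{rule}
Under the conditions of Theorem \ref{main}, and for every starting point $x$, the time $T$ is almost surely finite and the following hold.
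\begin{enumerate}
\item We have $\|\Law(J,X_T)-\Law(J)\otimes\pi\|\le\epsilon$.
\item Under Assumption \ref{ass}.1 or \ref{ass}.2, we have $\|P\|_0\le1-2^{-J}$ with probability at least $1-6\epsilon$.
\item Let $r^2=\pi(\xi)$ and $s^2=\Var_\pi(\xi)$. With probability at least $1-2\epsilon$, both $T$ and $2^J$ are at most
\[
T^*=\mathcal O(t_{\rm mix}(x))+\begin{cases}\tO(1+s/\delta^2+r/\delta)&\text{under Assumption \ref{ass}.1},\\ \tO(1+r^2/\delta^2)&\text{under Assumption \ref{ass}.2}.\end{cases}
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Let $\pi$ be log-concave with Poincar\'e constant $C_\pi$, so that $s\le2r\sqrt{C_\pi}$. If $z$ is within $\sqrt{NC_\pi}$ of the mean and $\delta^2\le C_\pi$, then the second term of $T^*$ is $\tO(\sqrt N\,C_\pi/\delta^2)$. This is $\sqrt N$ times the usual conductance bound on the relaxation time. For random walk Metropolis it equals $\tO(N^{3/2}LC_\pi)$. The rule is not given $C_\pi$, $r$, $s$ or $t_{\rm mix}(x)$. Under Assumption \ref{ass}.3 the run length is bounded by \eqref{eq:run} below.
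\end{remark}

\subsection{Termination at a Prescribed Precision}

After time $T$, any method for stationary chains with a known spectral gap applies. We give one example. Let $f:E\to\R^d$ satisfy $|f|\le1$, and let $\eta\in(0,1]$ be the desired precision. Let $Z_1,Z_2,\dots$ be the means of $f$ over consecutive batches of length $2^J$ after time $T$. For $m=2^l$ with $l\ge1$, put
\[
\bar Z_m=\frac1m\sum_{i=1}^mZ_i,\qquad\hat v_m=\frac1m\sum_{i=1}^m|Z_i-\bar Z_m|^2,\qquad\lambda_m=\frac{20\,l^2}{\epsilon m}.
\]
Terminate at the first such $m$ with $\lambda_m\le1/4$ and $\lambda_m(2\hat v_m+8\lambda_m)\le\eta^2$, and report $\hat\pi(f)=\bar Z_m$.

\begin{corollary}\label{width}
Assume the conditions of Theorem \ref{main}, with Assumption \ref{ass}.1 or \ref{ass}.2. Then $\P_x(|\hat\pi(f)-\pi(f)|>\eta)\le8\epsilon$ for every $x$. With probability at least $1-10\epsilon$, the total simulation time is
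\[
\tO\Big(\frac{\sigma_f^2}{\eta^2}+\frac{T^*}{\eta}\Big),\qquad\text{where }\sigma_f^2=\sup_{t\ge1}\frac1t\,\E_\pi\Big|\sum_{i=1}^t\{f(X_i)-\pi(f)\}\Big|^2.
\]
\end{corollary}

For reversible positive kernels, $\sigma_f^2$ is the trace of the asymptotic covariance matrix. The first term is then the effort predicted by the central limit theorem, and the cost of certification is of lower order as $\eta\downarrow0$.

\subsection{The Minimum Simulation Effort}

In this subsection we fix $\alpha=1/2$, $\delta=1$, $z=0$ and $k_0=N^2$. The pair $\pi=\gamma$, $P(x,\cdot)=\gamma$ satisfies all our conditions. We write $\P_\circ$ for the law of its stationary output, a sequence of independent standard Gaussian vectors. Let $H=\{x:|x|>2\sqrt N\}$, so that $\gamma(H)\to0$.

\begin{theorem}\label{lower}
There are universal constants $c,D_0>0$ such that the following holds for all large $N$. In each of the cases below there are a random pair $(\pi,P)$ satisfying the conditions of Section \ref{s2}, and a random initial state, such that $\pi(H)\ge3/4$ almost surely, whereas
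\[
\|\Law(X_0,\dots,X_n)-\gamma^{\otimes(n+1)}\|\le1/10.
\]
\begin{enumerate}
\item Assumption \ref{ass}.1 holds and $n=\lfloor c\sqrt N\rfloor$.
\item Assumption \ref{ass}.2 holds with $D=D_0$, the kernel $P$ is the two-block Gibbs sampler, and $n=\lfloor cN\rfloor$.
\item The density of $\pi$ is $V^{-N}$ with $V$ convex, and $n$ is any prescribed integer.
\end{enumerate}
Consequently, if a randomised stopping time satisfies $\|\Law(X_T)-\pi\|\le1/20$ for all pairs and starting points in one of these classes, then $\P_\circ(T>n)\ge1/2$. The same holds for any procedure that estimates $\pi(H)$ to within $1/4$ with probability at least $19/20$.
\end{theorem}

\begin{remark}
Under $\P_\circ$ we have $r^2=N$ and $s^2=2N$. Hence Theorems \ref{rule} and \ref{lower} match up to logarithmic factors in the first two cases. This optimality is among rules that know only the stated conditions. The samplers in the first and third cases are built for the purpose, and we do not exclude that a rule tailored to one particular sampler is faster. Our numerical constants are explicit but far too conservative for routine use, and the dependence on $\epsilon$ has not been optimised.
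\end{remark}

\section{Proofs of Main Results}\label{s5}

\subsection{Preliminary results on isoperimetry}

In this subsection Assumption \ref{ass}.1 or \ref{ass}.3 holds. We regard the former as the case $\nu=\infty$, with $1/\nu=0$. The following is \cite[Theorem 1.2]{Klartag}, with zero curvature and generalised dimension $\infty$ or $-\nu$. It is trivial for $N=1$.

\begin{lemma}[Needle decomposition]\label{needle}
Suppose that $E$ is bounded and that the density of $\pi$ is smooth. Let $h$ be bounded and measurable with $\pi(h)=0$. Then $\pi$ is a mixture of probability measures $\sigma$ with $\sigma(h)=0$. Each $\sigma$ is either a point mass or has a smooth positive density on an open line segment. This density is log-concave if $\nu=\infty$, and of the form $v^{-(1+\nu)}$ with $v$ convex otherwise.
\end{lemma}

The next lemma is the geometric core of the paper. It makes no assumption on $\pi(A)$.

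\begin{lemma}\label{iso}
Let $A$ be a $(w,R)$-shell, and let $S_1,S_2,S_3$ be a measurable partition of $E$ with $\dist(S_1,S_2)\ge\delta$. Then
\begin{equation}\label{eq:iso1}
\pi(S_1\cap A)\,\pi(S_2)^{1+1/\nu}\le2^{1+1/\nu}\frac{\sqrt w}{\delta}\,\pi(S_3).
\end{equation}
If $\nu=\infty$ and $\pi(S_1\cup S_3)\le e^{-u}\pi(A)$ for some $u>\log2$, then
\begin{equation}\label{eq:iso2}
\pi(S_1\cap A)\le\frac8\delta\sqrt{\frac wu}\,\pi(S_3).
\end{equation}
\end{lemma}

\begin{proof}
We may assume that $\pi(S_1\cap A)>0$. By restricting to relatively compact convex subsets of $E$ and mollifying the log-density or $V$, we approximate $\pi$ in total variation by measures to which Lemma \ref{needle} applies. Both claims pass to the limit, so we assume that the lemma applies to $\pi$.

Put $\phi=(1-\dist(\cdot,S_1)/\delta)_+$, which equals $1$ on $S_1$ and $0$ on $S_2$. Consider a needle $\sigma$ that is not a point mass, with density $q$ and distribution function $F$. The derivative of $\phi$ along the needle vanishes almost everywhere outside $S_3$, so
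\[
\varrho:=\int|\phi'|\,q\le\sigma(S_3)/\delta.
\]
Let $p=1+1/\nu$. We claim that every point $y\in S_1$ of the needle satisfies
\begin{equation}\label{eq:point}
q(y)\,(1-\sigma(\phi))^p\le2^{1/\nu}\varrho.
\end{equation}
By \cite{Borell}, the function $F^{-1/\nu}$ is convex, and so is $-\log F$ if $\nu=\infty$. Hence $q/F^p$ is non-increasing, and $q(x)\ge q(y)F(x)^p$ for $x\le y$. In the same way $q(x)\ge q(y)(1-F(x))^p$ for $x\ge y$. For $t\in(0,1)$ let $(x_-,x_+)$ be the component of $\{\phi>t\}$ that contains $y$. Each of $x_\pm$ is either an end of the needle or a point where $\phi=t$. Therefore
\[
\sum_{x:\phi(x)=t}q(x)\ge q(y)\{F(x_-)^p+(1-F(x_+))^p\}\ge2^{-1/\nu}q(y)\,\sigma(\phi\le t)^p.
\]
Integrating over $t$, the co-area formula and Jensen's inequality give \eqref{eq:point}.

Parametrise the line of the needle by arc length $t$, measured from its point nearest to $z$. Then $\xi=t^2+\text{const}$. So $A$ meets the line within a set $\{r_1\le|t|\le r_2\}$ with $r_1\ge0$ and $r_2^2-r_1^2\le w$. The length of this set is
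\begin{equation}\label{eq:length}
2(r_2-r_1)\le\min\{2\sqrt w,\ 2w/r_2\}.
\end{equation}

To prove \eqref{eq:iso1}, apply Lemma \ref{needle} with $h=\phi-\pi(\phi)$. On each needle $1-\sigma(\phi)=1-\pi(\phi)\ge\pi(S_2)$. Integrating \eqref{eq:point} over $y\in S_1\cap A$ gives
\[
\sigma(S_1\cap A)\,\pi(S_2)^p\le2^{1+1/\nu}\sqrt w\,\sigma(S_3)/\delta.
\]
This also holds for point masses, since a point mass in $S_1$ forces $\pi(S_2)=0$. Now average over the needles.

To prove \eqref{eq:iso2}, take instead $h=\phi-\{\pi(\phi)/\pi(A)\}1_A$. On each needle $\sigma(\phi)\le e^{-u}\sigma(A)\le1/2$. Thus no point mass lies in $S_1$, and by \eqref{eq:point} we have $q\le2\varrho$ on $S_1$. It suffices to show that $\sigma(S_1\cap A)\le8\varrho\sqrt{w/u}$. If $r_2\ge\sqrt{uw}$, this follows from \eqref{eq:length}.

Otherwise let $I$ be the part of the needle with $|t|\le r_2$. Its length is $|I|\le2\sqrt{uw}$. Put $q^*=\sup_Iq$. If $2\varrho\ge q^*e^{-u/2}$, then
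\[
\sigma(S_1\cap A)\le\sigma(\phi)\le e^{-u}q^*|I|\le2\varrho|I|e^{-u/2}\le4\varrho|I|/u.
\]
If $2\varrho<q^*e^{-u/2}$, then $\{t\in I:q\le2\varrho\}$ consists of at most two end intervals of $I$. Suppose that one of them begins at distance $l$ from a maximiser of $q$ in $\bar I$. By concavity, $\log q$ decreases on it at rate at least $u/(2l)$, so its mass is at most $4\varrho l/u$. The two distances add up to at most $|I|$. In both cases $\sigma(S_1\cap A)\le4\varrho|I|/u\le8\varrho\sqrt{w/u}$.
\end{proof}

Let $Y\sim\pi$ and $Z\sim P(Y,\cdot)$, and let $Y'$ be a conditionally independent copy of $Y$ given $Z$. The pair $(Y,Y')$ is a stationary transition of the reversible kernel $PP^*$. Its flow is
\[
\F(S)=\P(Y\in S,\,Y'\notin S)=\F(S^c).
\]

\begin{lemma}\label{flow}
Let $A$ be a $(w,R)$-shell and let $S$ be measurable. Let $\nu=\infty$, and suppose that either $u=1$, or $u>1$ and $\pi(S)\le e^{-u}\pi(A)/2$. Then
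\begin{equation}\label{eq:flow1}
\pi(S\cap A)\,\pi(S^c)\le\kappa_u\F(S),\qquad\kappa_u=\frac4\alpha\Big(1+\frac8\delta\sqrt{\frac wu}\Big).
\end{equation}
If $\nu<\infty$, then for every $t\in(0,2]$,
\begin{equation}\label{eq:flow2}
\pi(S\cap A)\,\pi(S^c)\le t\,\pi(S)+\frac4\alpha\Big(\frac2t\Big)^{1/\nu}\Big(1+\frac{2\sqrt w}\delta\Big)\F(S).
\end{equation}
\end{lemma}

\begin{proof}
Let $g(y)=\int P(y,dy')\,\P(Y\in S\mid Z=y')$, a version of $\P(Y'\in S\mid Y=y)$. Put
\[
S_1=\{y\in S:g(y)>1-\alpha/2\},\qquad S_2=\{y\notin S:g(y)<\alpha/2\},
\]
and let $S_3$ be the rest of $E$. Minorisation Condition \ref{min} gives $\dist(S_1,S_2)\ge\delta$. Moreover,
\[
2\F(S)=\int_S(1-g)\,d\pi+\int_{S^c}g\,d\pi\ge\frac\alpha2\pi(S_3),\qquad\pi(S\cap A)\pi(S^c)\le\pi(S_1\cap A)\pi(S_2)+\pi(S_3).
\]
If $\pi(S_3)>\pi(S)$, both claims follow from the first of these inequalities. Otherwise $\pi(S_1\cup S_3)\le2\pi(S)$, and \eqref{eq:flow1} follows from Lemma \ref{iso}. For \eqref{eq:flow2}, combine \eqref{eq:iso1} with $\pi(S_2)\le t+t^{-1/\nu}\pi(S_2)^{1+1/\nu}$.
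\end{proof}

\subsection{Auxiliary results on almost invariant measures}

Throughout this subsection $\|\mu P-\mu\|\le1/n$, $R\ge\delta$ and $B=B(z,R)$. The measure $\mu$ may be singular. We first show that $B$ carries little of its excess
\[
\mu_u=\big(\mu-e^u\pi/\pi(B)\big)_+
\]
over a large multiple of $\pi$.

\begin{lemma}\label{trunc}
If $u\ge k_0R^2/\delta^2+\log(4/\alpha)$, then $\mu_u(B)\le2/(\alpha n)$. If Assumption \ref{ass}.1 holds and $n\ge2\vee(R/\delta)$, then $u_0=6\Lambda_nR/\delta$ satisfies
\[
\mu_{u_0}(B)\le\frac{36\Lambda_nR}{\alpha\delta n}.
\]
\end{lemma}

\begin{proof}
Let $a=e^u/\pi(B)$, and let $S$ be a positive set in the Hahn decomposition of $\mu-a\pi$. Then $\mu(S)=a\pi(S)+\mu_u(E)$ and $\pi(S)\le1/a$. Put $S'=\{y\in B:P(y,S)>1-\alpha/2\}$. Since $\mu\le a\pi+\mu_u$,
\[
\mu(S)-\frac1n\le\mu P(S)\le a\pi(S)+\mu_u(E)-\frac\alpha2\mu_u(B\setminus S').
\]
It follows that
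\begin{equation}\label{eq:leak}
\mu_u(B\setminus S')\le2/(\alpha n).
\end{equation}
Every point within distance $\delta$ of a point of $S'$ lies in $S''=\{y:P(y,S)\ge\alpha/2\}$. By invariance and Markov's inequality,
\begin{equation}\label{eq:nbhd}
\pi(S'')\le(2/\alpha)\,e^{-u}\pi(B).
\end{equation}
Write $k=k_0R^2/\delta^2$. If $u\ge k+\log(4/\alpha)$, then Growth Condition \ref{gro} shows that $S''$ contains no ball $B(y,\delta)$ with $y\in B$. Hence $S'$ is empty, which proves the first claim.

Now let $\pi$ be log-concave, let $\theta=\delta/(2R)$ and let $u\ge u_0$. The set $(1-\theta)S'+\theta B$ is contained in $S''$, so log-concavity gives $\pi(S')^{1-\theta}\pi(B)^\theta\le\pi(S'')$. Put $u'=(1+\theta/2)u$. By \eqref{eq:nbhd} and $1/(1-\theta)\ge1+\theta$,
\[
e^{u'}\frac{\pi(S')}{\pi(B)}\le e^{u'}\Big(\frac2\alpha e^{-u}\Big)^{1+\theta}\le\Big(\frac2\alpha\Big)^{3/2}e^{-\theta u/2}\le\frac1n,
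\]
because $\theta u/2\ge3\Lambda_n/2$. Thus $\mu_u(S')\le\mu(S')\le\mu_{u'}(B)+1/n$, and \eqref{eq:leak} yields
\[
\mu_u(B)\le\frac3{\alpha n}+\mu_{u'}(B).
\]
We iterate this from $u_0$ until $u\ge ku_0$. Since $ku_0\ge k+\log(4/\alpha)$, the first claim then applies. We have $\log(1+\theta/2)\ge\delta/(5R)$ and $\log k\le2\Lambda_n$, so at most $1+10\Lambda_nR/\delta$ iterations are needed. The second claim follows.
\end{proof}

\begin{lemma}\label{level}
Fix $u$. Let $\rho$ be the density of $\mu-\mu_u$ with respect to $\pi$, and let $L_a=\{\rho>a\}$. For every measurable $A\subseteq B$,
\begin{equation}\label{eq:layer}
\|\mu-\pi\|\le\mu(A^c)+\mu_u(B)+\int_0^\infty\pi(L_a\cap A)\,\pi(L_a^c)\,da.
\end{equation}
Moreover, for every $b>0$,
\begin{equation}\label{eq:flux}
\int_b^{2b}\F(L_a)\,da\le2\sqrt{b\,\pi(L_b)/n}.
\end{equation}
\end{lemma}

\begin{proof}
We have
\[
\|\mu-\pi\|\le1-\int_A(\rho\wedge1)\,d\pi=\mu(A^c)+\mu_u(A)+\int_A(\rho-1)_+\,d\pi.
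\]
Since $\pi(\rho)\le1$, Jensen's inequality bounds the last term by $\int_A\int_E(\rho(x)-\rho(y))_+\,\pi(dy)\pi(dx)$. This equals the integral in \eqref{eq:layer}.

Let $\rho_1$ be the density of $(\rho\pi)P$, so that $\rho_1(Z)=\E[\rho(Y)\mid Z]$. With $a_0=e^u/\pi(B)$ we have $\rho\pi=\mu\wedge a_0\pi$, and so
\[
\rho_1\pi\le\mu P\wedge a_0\pi\le\rho\pi+(\mu P-\mu)_+.
\]
As $\rho$ and $\rho_1$ have the same integral, $\pi((\rho-\rho_1)_+)=\pi((\rho_1-\rho)_+)\le1/n$. Hence, by Jensen's inequality and the symmetry of $(Y,Y')$, every level $a$ satisfies
\begin{align*}
\frac1n&\ge\E(\rho(Y)-a)_+-\E(\rho_1(Z)-a)_+\\
&\ge\E(\rho(Y)-a)_+-\E\Big(\frac{\rho(Y)+\rho(Y')}2-a\Big)_+=\E\big(\min\{\rho(Y)-a,\ a-\rho(Y')\}\big)_+.
\end{align*}
Let $\ell$ be the length of $\{a\in[b,2b]:\rho(Y')\le a<\rho(Y)\}$. Integrating the last display over $a\in[b,2b]$ gives $\E\ell^2\le4b/n$. The left-hand side of \eqref{eq:flux} equals $\E\ell$, and $\P(\ell>0)\le\pi(L_b)$. The Cauchy--Schwarz inequality completes the proof.
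\end{proof}

\subsection{Proofs of Section \ref{s3}}

\subsubsection{Proof of Theorem \ref{main}}

\begin{proof}
We may assume that $\Delta_n(w,R)\le1$. We write $\Lambda=\Lambda_n$ and use Lemma \ref{level} with a level $u$ chosen below. Let $M=\pi(A)$. If $M=0$ the integral in \eqref{eq:layer} vanishes, so in bounding it we assume that $M>0$. Put
\[
b_i=2^i/M,\qquad-i_0\le i\le i_1,\qquad i_0=\lceil\log_2n\rceil,\qquad i_1=\lfloor u/\log2\rfloor.
\]
Levels $a<b_{-i_0}$ contribute at most $Mb_{-i_0}\le1/n$ to the integral. Levels $a>2b_{i_1}$ contribute nothing, because $\rho\le e^u/M$. Also $\sum_ib_i\pi(L_{b_i})\le2\pi(\rho)\le2$. By \eqref{eq:flux} and the Cauchy--Schwarz inequality, any weights $c_i\ge0$ therefore satisfy
\begin{equation}\label{eq:sum}
\sum_{i=-i_0}^{i_1}c_i\int_{b_i}^{2b_i}\F(L_a)\,da\le\Big(\frac8n\sum_{i=-i_0}^{i_1}c_i^2\Big)^{1/2}.
\end{equation}

\emph{Assumption \ref{ass}.1.} Put $\Xi=\Delta_n(w,R)/300$ and take $u=6\Lambda R/\delta$. Since $\Xi\le1/300$, both $R/\delta$ and $i_1$ are at most $n$, and Lemma \ref{trunc} gives $\mu_u(B)\le36\,\Xi^2\le\Xi$. For $a\ge b_i$ we have $\pi(L_a)\le2^{-i}M$. So \eqref{eq:flow1} applies to $L_a$ with $u_i=\max\{1,(i-1)\log2\}$. The number of indices is at most $11\Lambda R/\delta$, and
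\[
\sum_i\frac1{u_i}\le i_0+2+\frac{1+\log i_1}{\log2}\le5\Lambda.
\]
Consequently
\[
\sum_i\kappa_{u_i}^2\le\frac{32}{\alpha^2}\Big(11\Lambda\frac R\delta+320\Lambda\frac w{\delta^2}\Big)\le10240\,n\,\Xi^2.
\]
By \eqref{eq:sum}, the integral in \eqref{eq:layer} is at most $1/n+287\,\Xi\le288\,\Xi$. This proves the claim.

\emph{Assumption \ref{ass}.2.} Measure distances by $|\Psi(x)-\Psi(y)|$. In these coordinates the target is log-concave. Minorisation Condition \ref{min} still holds, since distances have not decreased. The new ball $\tilde B$ with centre $z$ and radius $DR$ is a $(D^2R^2,DR)$-shell, and
\[
A\subseteq B(z,R)\subseteq\tilde B\subseteq B(z,DR).
\]
Growth Condition \ref{gro} was used only to show that $S'$ is empty in Lemma \ref{trunc}. That step remains valid, because $S''$ contains the original ball $B(y,\delta)$ around each $y\in S'\subseteq B(z,DR)$. Hence the previous case applies to $\tilde B$.

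\emph{Assumption \ref{ass}.3.} Write $\Delta_n(w,R)=50\,\Xi^{\nu/(\nu+1)}$, so that $\Xi^2\le1$ is the expression in square brackets in \eqref{eq:Delta}. Take $u=k_0R^2/\delta^2+\log(4/\alpha)$. Then $\mu_u(B)\le2/(\alpha n)$, and the number of indices is at most $3(k_0R^2/\delta^2+\Lambda)$. We use \eqref{eq:flow2}, \eqref{eq:sum} and $(1+2\sqrt w/\delta)^2\le5(1+w/\delta^2)$ to obtain
\[
\|\mu-\pi\|\le\mu(A^c)+\frac3{\alpha n}+t+44\,(2/t)^{1/\nu}\,\Xi.
\]
The choice $t=2\,\Xi^{\nu/(\nu+1)}$ finishes the proof.
\end{proof}

\subsection{Proofs of Section \ref{s4}}

\subsubsection{Proof of Theorem \ref{rule}}

\begin{proof}
We define the chain and the auxiliary draws for all stages, whether or not the rule has stopped.

\emph{Run length.} Let $I\subseteq(-\infty,\bar r^2]$ be an interval of length $v$, and suppose that $\Delta_{2^j}(2v,\delta+\bar r+\sqrt v)\le\epsilon/2$. Then every move within $\{\xi\in I\}$ is short at scale $2^j$. Comparing with a stationary chain from time $t_j$ onwards gives
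\begin{equation}\label{eq:run}
\P_x(J>j)\le\|P^{t_j}(x,\cdot)-\pi\|+K_j\,\pi(\xi\notin I).
\end{equation}
Under Assumption \ref{ass} the tails of $\pi$ decay at least polynomially. Taking $I=[0,j^C]$ with $C$ large and letting $j\to\infty$ shows that $J<\infty$ almost surely.

Under Assumption \ref{ass}.1, take for $I$ the interval with centre $r^2$ and half-length $s\sqrt{K_j/\epsilon}$. Under Assumption \ref{ass}.2, take $I=[0,r^2K_j/\epsilon]$. By the inequalities of Chebyshev and Markov, the last term in \eqref{eq:run} is then at most $\epsilon$. The condition on $\Delta_{2^j}$ holds once $2^j$ exceeds a quantity of the stated order $\tO(\cdot)$. The first term in \eqref{eq:run} is at most $\epsilon$ once $t_j\ge t_{\rm mix}(x)$. The third claim follows, since $T\vee2^J\le t_{J+1}$ and $t_{j+1}\le\min\{9t_j,2^{j+1}K_j\}$ for $j\ge2$.

\emph{Stationarity.} Let $G_n(y)$ be the set of states to which a move from $y$ is short at scale $n$. The function $\Delta_n$ is non-decreasing in both arguments. Hence $G_n(y)$ is either empty or an increasing union of shells with $\Delta_n\le\epsilon/2$. Theorem \ref{main} gives
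\[
\|Q_n(y,\cdot)-\pi\|\le Q_n(y,G_n(y)^c)+\epsilon/2\qquad\text{for all }y\in E.
\]
Let $Y$ be the state $Y_{I_J-1}$ of the final stage. The decision to stop does not use the final move. So, given $(J,Y)$, the state $X_T$ has law $Q_{2^J}(Y,\cdot)$.

If $J=j$ and the final move is long, then $I_j$ equals the index of the first long move of stage $j$. That index is independent of $I_j$, and therefore
\begin{equation}\label{eq:long}
\P_x\big(X_T\notin G_{2^J}(Y)\big)\le\sum_j1/K_j\le\epsilon/2.
\end{equation}
It follows that
\begin{equation}\label{eq:joint}
\|\Law(J,Y,X_T)-\Law(J,Y)\otimes\pi\|=\E\|Q_{2^J}(Y,\cdot)-\pi\|\le\epsilon,
\end{equation}
which implies the first claim.

\emph{Spectral gap.} Let Assumption \ref{ass}.1 hold, and suppose that $\pi(G_n(y))>3/4$ for some $y$. Then some $(w,R)$-shell $A$ has $\pi(A)\ge3/4$ and $\Delta_n(w,R)\le1$. For $\pi(S)\le1/2$, inequality \eqref{eq:flow1} applied to $S^c$ gives $\F(S)\ge\pi(S)/(4\kappa_1)$. Cheeger's inequality \cite{LawlerSokal} states that the spectral gap of a reversible kernel is at least half its squared conductance. As $PP^*$ is positive, we get $\|P\|_0^2\le1-1/(32\kappa_1^2)$. Since $64\kappa_1^2\le66560\,\alpha^{-2}(1+w/\delta^2)\le n$, we conclude that $\|P\|_0\le1-1/n$. Under Assumption \ref{ass}.2 the same argument applies to the ball $\tilde B$ in the coordinates $\Psi$.

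Hence $\pi(G_{2^J}(Y)^c)\ge1/4$ on the event $\{\|P\|_0>1-2^{-J}\}$. By \eqref{eq:long} and \eqref{eq:joint}, this event has probability at most $4(\epsilon/2+\epsilon)=6\epsilon$.
\end{proof}

\subsubsection{Proof of Corollary \ref{width}}

\begin{proof}
By Theorem \ref{rule}, at a cost of $7\epsilon$ in probability we may assume that, given $J$, the chain after time $T$ is stationary and $\|P\|_0\le1-2^{-J}$. Functions of $Z_i$ and $Z_{i+k}$ then have correlation at most $e^{-(k-1)}$. So averaging a function over $m$ batches multiplies its variance by at most $5/m$.

Put $v=\E|Z_1-\pi(f)|^2$ and $v_m=m^{-1}\sum_i|Z_i-\pi(f)|^2=\hat v_m+|\bar Z_m-\pi(f)|^2$. Note that $\Var(|Z_1-\pi(f)|^2)\le4v$. Apply Chebyshev's inequality twice for each $m=2^l$, at level $\epsilon/(4l^2)$. With probability at least $1-\epsilon$ we obtain, for all such $m$,
\[
|\bar Z_m-\pi(f)|^2\le\lambda_mv,\qquad|v_m-v|\le2\sqrt{\lambda_mv}\le v/4+4\lambda_m.
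\]
If $\lambda_m\le1/4$, these inequalities give $v\le2\hat v_m+8\lambda_m$, which proves the error bound. They also give $\hat v_m\le5v/4+4\lambda_m$. Hence the procedure has terminated once $\lambda_m\le\min\{\eta^2/(5v),\eta/6\}$. The bound on the simulation time follows from $2^Jv\le\sigma_f^2$ and the third claim of Theorem \ref{rule}.
\end{proof}

\subsubsection{Proof of Theorem \ref{lower}}

\begin{proof}
All terms $o(1)$ refer to $N\to\infty$.

\emph{First case.} The chain will descend along $n$ randomly placed ridges of a convex potential. Partition $\R^N$ into cubes of side $N^{-3}$. Let $C_0,\dots,C_n$ be the cubes that contain $n+1$ independent draws from $\gamma$, where $n+1\le\sqrt N/25$, and let $z_i$ be their centres. Put $x_*=3\sqrt Ne_1$. We condition on the event, of probability $1-o(1)$, that
\[
0.9N\le|z_i|^2\le1.1N,\qquad|\langle z_i,x_*\rangle|\le N/10,\qquad|\langle z_i,z_j\rangle|\le N/10\quad(i\ne j).
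\]
Let $\pi\propto\exp(-|x-x_*|^2/2-W(x))$, where
\[
W(x)=N^{5/4}\max_{0\le i\le n}\,(n+1-i)\Big(\frac{2\langle x,z_i\rangle}{|z_i|^2}-1\Big)_+.
\]
The function $W$ is convex, non-negative and $(N^{5/4}/10)$-Lipschitz, with $W(0)=0$ and $W(z_i)=(n+1-i)N^{5/4}$. It vanishes with probability $1-o(1)$ under $\mathcal N(x_*,I)$, so $\pi(H)=1-o(1)$. For $|y|\le R$ and $R\ge1$ we have $-\log\pi(B(y,1))=\mathcal O(N^{5/4}R^2)$, which gives Growth Condition \ref{gro}.

For $i<n$ let $h_i=(1-\dist(\cdot,C_i)/2)_+$. These functions are supported in the well separated balls $B(z_i,3)$. Moreover,
\[
\frac{\pi(h_i)}{\pi(C_{i+1})}\le\exp\{-0.6N^{5/4}+\mathcal O(N\log N)\}\le1.
\]
Hence $\pi-\sum_i\pi(h_i)\pi(\cdot\mid C_{i+1})$ is a positive measure. Let $\pi'$ be its normalisation, and define
\[
P(x,\cdot)=\sum_{i<n}h_i(x)\,\pi(\cdot\mid C_{i+1})+\Big(1-\sum_{i<n}h_i(x)\Big)\pi'.
\]
This kernel leaves $\pi$ invariant. It satisfies Minorisation Condition \ref{min}, because each $h_i$ is $\frac12$-Lipschitz. It is ergodic, since it draws from $\pi'$ at least once in any $n+1$ steps and can do so twice in a row.

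If $X_0\sim\pi(\cdot\mid C_0)$, then the states $X_i\sim\pi(\cdot\mid C_i)$, $i\le n$, are independent given the cubes. On each $C_i$, the function $\log(d\pi/d\gamma)$ varies by $\mathcal O(N^{-5/4})$. So replacing every $\pi(\cdot\mid C_i)$ by $\gamma(\cdot\mid C_i)$ costs $o(1)$ in total variation. After this replacement, and without the conditioning, the states are independent with law $\gamma$.

\emph{Second case.} We hide a slowly moving coordinate by a random change of variables. Assume that $N=4m+2$; otherwise append at most three independent standard Gaussian coordinates to the first block. Below, $C_0,C_1,C_2\ge1$ are universal constants.

For $a\in\R^m$ let $\hat a=a/\max\{|a|,\sqrt m/2\}$. This is a $(2/\sqrt m)$-Lipschitz map into the unit ball. Let $\mathsf G\in(\R^m)^{\otimes5}$ have independent standard Gaussian entries, and let $\psi(a)\in\R^m$ be its contraction with $\hat a^{\otimes4}$. The norm of $\mathsf G$ as a multilinear form is at most twice its maximum over five $\frac1{10}$-nets of the sphere, each of size at most $21^m$. It is therefore at most $C_0\sqrt m$ with probability $1-o(1)$. We condition on this event, on which $|\psi|\le C_0\sqrt m$ and $\psi$ is $8C_0$-Lipschitz.

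Let $\ell=\sqrt m/(4C_0)$ and
\[
\Omega=\{(s,a,g)\in\R\times\R^m\times\R^m:|s|<\ell,\ |a|<2\sqrt m,\ |g|<2\sqrt m\}.
\]
With $\theta=s/\sqrt m$, define $\Phi(s,a,g)=(v,a,b)$ by
\[
b=\theta\psi(a)+\sqrt{1-\theta^2}\,g,\qquad v=\frac{\theta\max\{|b|,\sqrt m/2\}-\langle\psi(a),\hat b\rangle}{\sqrt{1-\theta^2}}+C_1\sgn(s)\Big(|s|-\frac\ell{10}\Big)_+.
\]
On $\Omega$ we have $|b|\le3\sqrt m$, and the first term of $v$ is $\mathcal O(\sqrt m)$. We choose $C_1$ so that $|v|>2\sqrt N$ whenever $|s|\ge\ell/8$.

The map $(s,a,g)\mapsto(s,a,b)$ and its inverse have universally bounded Lipschitz constants. So does $v$ as a function of $(s,a,b)$ with $|b|\le3\sqrt m$. Moreover,
\[
\frac{\partial v}{\partial s}\ge\frac{\max\{|b|,\sqrt m/2\}-\theta\langle\psi(a),\hat b\rangle}{\sqrt m\,(1-\theta^2)^{3/2}}\ge\frac14.
\]
Hence $\Phi$ and $\Phi^{-1}$ are $C_2$-Lipschitz. Note that $\Phi(0)=0$.

Put $h=4C_2$, and consider the following log-concave law on a convex subset of $\Omega^2$. The pair $(s,s')$ is uniform on $\{|s|,|s'|<\ell,\ |s-s'|<h\}$. Independently, $a,g,a',g'$ are independent standard Gaussian vectors conditioned to have norm less than $2\sqrt m$. Let $\pi$ be the image of this law under $\Phi\times\Phi$.

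Assumption \ref{ass}.2 holds with $D=C_2^2$. The marginal density of $s$ varies by a factor of at most two, so $\pi(H)\ge3/4$. The support of the log-concave law has diameter $\mathcal O(\sqrt N)$, and its density varies by a factor of at most $e^{8m}$. Shrinking the support towards any of its points gives $-\log\pi(B(y,1))=\mathcal O(N\log N)$ for all $y\in E$. So Growth Condition \ref{gro} holds.

The two-block Gibbs sampler commutes with $\Phi\times\Phi$. In the original coordinates, the update of a block draws $(a,g)$ afresh and draws $s$ uniformly from $(s'-h,s'+h)\cap(-\ell,\ell)$. This chain is ergodic. Its transition depends on the current state only through $s'$, which differs by at most $h/4$ between states within distance one. So Minorisation Condition \ref{min} holds.

Start from $s=s'=0$, with the other coordinates drawn as above. The first $n+1$ states consist of $2n+2$ blocks $\Phi(s_i,a_i,g_i)$. Until it approaches $\pm\ell$, the sequence $(s_i)$ is a centred random walk with steps bounded by $h$. By Kolmogorov's inequality, $\max_i|s_i|<\ell/10$ with probability at least $19/20$ if $c$ is small. We condition on such a sequence; it is independent of all other variables.

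At a cost of $o(1)$ in total variation, we may drop the conditioning on $\mathsf G$ and on the norms of $a_i$ and $g_i$, and assume that all $|a_i|\ge\sqrt m/2$. Given $(a_i)$, the vectors $\psi(a_i)$ are jointly Gaussian with covariance $(I+\Upsilon)\otimes I_m$. Here $\Upsilon$ has zero diagonal and $\Upsilon_{ij}=\langle\hat a_i,\hat a_j\rangle^4$ for $i\neq j$. If $|\Upsilon|\le1/2$, their relative entropy with respect to independent standard Gaussian vectors $\psi_i$ is at most $m|\Upsilon|^2$. Since $\E\Upsilon_{ij}^2\le105m^{-4}$, we have $\E\,m|\Upsilon|^2=\mathcal O(n^2m^{-3})=o(1)$. So we may also replace $\psi(a_i)$ by $\psi_i$.

After this replacement, the vectors
\[
b_i=\theta_i\psi_i+\sqrt{1-\theta_i^2}\,g_i\qquad\text{and}\qquad b_i^\perp=\sqrt{1-\theta_i^2}\,\psi_i-\theta_ig_i
\]
are independent and standard Gaussian. With probability $1-o(1)$ all $|b_i|\ge\sqrt m/2$, and then $v_i=-\langle b_i^\perp,b_i/|b_i|\rangle$. This inner product is standard Gaussian and independent of $(a_i,b_i)$. Hence the output is within $1/20+o(1)$ of $\gamma^{\otimes(n+1)}$.

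\emph{Third case.} Let $v(t)=e^{t^2/(2N)}$ for $t\le r$, and continue $v$ by its tangent line for $t>r$. Then $V(x)=v(|x|)$ is convex and $\int_{\R^N}V^{-N}=\infty$. Let $\pi\propto V^{-N}$ on $\{|x|<r'\}$. Growth Condition \ref{gro} follows from $e^{-|x|^2/2}\le V^{-N}\le1$.

Let $h=(1-\dist(\cdot,B(0,r-2))/2)_+$. Let $\pi_h$ and $\pi_{1-h}$ be the normalisations of $h\pi$ and $(1-h)\pi$, and put
\[
P(x,\cdot)=h(x)\pi_h+(1-h(x))\pi_{1-h}.
\]
This kernel is reversible and ergodic, and satisfies Minorisation Condition \ref{min}. We have $\pi_h\propto h\gamma$. So, starting from $\pi_h$, the law of $(X_0,\dots,X_n)$ tends to $\gamma^{\otimes(n+1)}$ as $r\to\infty$, uniformly in $r'>r$. Having fixed $r$, choose $r'$ so large that $\pi(H)\ge3/4$.

\emph{Consequences.} The Gaussian pair belongs to all three classes. The event $\{T\le n,\ X_T\notin H\}$ depends only on $X_0,\dots,X_n$ and the auxiliary draws. Under the random pair it has probability at most $1/4+1/20$. Therefore
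\[
\P_\circ(T\le n)\le\P_\circ(X_T\in H)+\frac14+\frac1{20}+\frac1{10}\le\frac9{20}+o(1).
\]
For an estimator $\hat p$ of $\pi(H)$, argue in the same way with the event $\{T\le n,\ \hat p\le3/8\}$.
\end{proof}

\end{document}
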